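# CONVERGENCE OF APPROXIMATE BAYES RISKS: A PROOF BY LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Summary**

Berger and Salinetti studied approximations of a Bayes decision problem with nonnegative, jointly lower semicontinuous loss, in which the measures converge weakly and the expected loss of each action converges, almost surely. They showed that the infima converge if and only if nearly optimal actions can be kept in a compact set. We give a short, self-contained proof based on one inequality for level sets. The "only if" part needs a finite Bayes risk; this is tacit in the original, and an example shows that it cannot be dropped. For independent importance sampling, the proof needs neither boundedness nor semicontinuity of the weights.

*Keywords:* Bayes risk, convergence of infima, level sets, importance sampling.

## 1. Introduction and Problem Setting

The Bayes risk of a decision problem is an infimum of integrals,

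$$v=\inf_{a\in A}f(a),\qquad f(a)=\int g(a,\theta)\,P(d\theta). \tag{1.1}$$

Here the actions form a nonempty metric space $A$, and $P$ is a Borel probability measure on $\Theta=\mathbb R^q$. The integrand $g$, a loss or a weighted loss, is assumed to be

**A1** nonnegative, with $+\infty$ allowed,

**A2** lower semicontinuous on $A\times\Theta$.

Measurability in $\theta$ follows from A2. A simulation replaces $P$ by finite Borel measures $P_n$, which depend on an outcome $\omega$ that we omit from the notation. It produces

$$v_n=\inf_{a\in A}f_n(a),\qquad f_n(a)=\int g(a,\theta)\,P_n(d\theta). \tag{1.2}$$

We assume two things about the simulation:

$$\text{for each } a\in A,\qquad f_n(a)\to f(a)\quad\text{a.s.;} \tag{1.3}$$

$$\text{a.s.,}\qquad P(V)\le\liminf_n P_n(V)\quad\text{for all open } V\subset\Theta. \tag{1.4}$$

Berger and Salinetti [1] take probability measures $P_n$ that converge weakly to $P$ a.s. This implies (1.4), because $1_V$ is the increasing limit of the bounded continuous functions $\min\{1,k\operatorname{dist}(\cdot,V^c)\}$.

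The question is: *when does $v_n\to v$ almost surely?* Their answer [1, Proposition 2.14 and Theorem 3.6] is the following condition:

$$\text{for each }\varepsilon>0\text{ there is a sequence }\{a_n\}\text{ in a compact subset of }A\text{ with } f_n(a_n)\le v_n+\varepsilon\text{ for all }n. \tag{1.5}$$

Such points $a_n$ are called $\varepsilon$-optimal. The inequality is strict in [1]. That gives the same condition when the $v_n$ are finite, and (1.5) also makes sense when they are not.

The difficulty is to show that $f(a)\le\liminf f_n(a_n)$ when $a_n\to a$. In [1] this is quoted from [7] and then combined with the theory of epi-convergence. It can also be obtained from Lipschitz envelopes, in the manner of Hess [5], from Skorokhod's representation theorem, or from Fatou's lemma for varying measures (see [3, Theorem 3.3]). That lemma goes back to Serfozo [8]. The shortest direct proof of it known to me is that of Feinberg, Kasyanov and Zadoianchuk [4]. They form tail infima, take their lower semicontinuous regularizations, apply monotone convergence and the portmanteau theorem for semicontinuous functions, and finally remove a truncation.

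Section 2 works with level sets from the start. One chain of inequalities, integrated over the level, then does the whole job. No auxiliary function, truncation or coupling is constructed, and epi-convergence is not used. Section 3 applies the result to importance sampling. It puts the weights into the measure, which removes the assumptions made on them in [1], and it uses only the strong law of large numbers in place of the Glivenko–Cantelli theorem.

## 2. Convergence of Infima through Level Sets

The first statement is deterministic. It is the Fatou lemma of [4, 8], and only the proof differs from [4].

**2.1 Proposition:** *Let $P$ and $P_n$ satisfy the inequalities in (1.4). Let $u,u_n:\Theta\to[0,\infty]$ be Borel functions such that*

$$\text{if } u(\theta)>t,\text{ there are a neighbourhood } U \text{ of }\theta\text{ and an index } k \text{ with } u_n>t \text{ on } U \text{ for all } n\ge k. \tag{2.2}$$

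*Then $\int u\,dP\le\liminf_n\int u_n\,dP_n$.*

**Proof:** Fix $t>0$ and let $V_k$ be the interior of $\bigcap_{n\ge k}\{u_n>t\}$. The open sets $V_k$ increase with $k$, and by (2.2) they cover $\{u>t\}$. Hence

$$P(u>t)\le\sup_k P(V_k)\le\sup_k\,\liminf_n P_n(V_k)\le\liminf_n P_n(u_n>t).$$

Integrate over $t$. The tail formula for integrals and the ordinary Fatou lemma give

$$\int u\,dP=\int_0^\infty P(u>t)\,dt\le\liminf_n\int_0^\infty P_n(u_n>t)\,dt=\liminf_n\int u_n\,dP_n. \qquad\blacksquare$$

We can now prove the main theorem, Proposition 2.14 of [1].

**2.3 Theorem:** *Assume A1, A2, (1.3) and (1.4). Outside a single null set:*

(a) *condition (1.5) implies $v_n\to v$;*

(b) *if $v<\infty$, then $v_n\to v$ implies (1.5).*

*In particular, when $v<\infty$, we have $v_n\to v$ a.s. if and only if (1.5) holds a.s.*

**Proof:** Choose actions $b_j$ with $f(b_j)\to v$. Discard the null set of (1.4) and the null sets of (1.3) for these countably many actions, and fix $\omega$. Since $v_n\le f_n(b_j)\to f(b_j)$ for each $j$,

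$$\limsup_n v_n\le v. \tag{2.4}$$

(a) Let $\ell=\liminf v_n$. Given $\varepsilon>0$, take $\{a_n\}$ as in (1.5), and pass to a subsequence along which $v_n\to\ell$ and $a_n$ converges, say to $a$. The inequalities in (1.4) persist along it. If $g(a,\theta)>t$, then by A2 we have $g>t$ on a neighbourhood of $(a,\theta)$. Thus (2.2) holds for $u=g(a,\cdot)$ and $u_n=g(a_n,\cdot)$, and Proposition 2.1 gives

$$v\le f(a)\le\liminf_n f_n(a_n)\le\ell+\varepsilon. \tag{2.5}$$

Let $\varepsilon\downarrow0$ and combine with (2.4).

(b) Given $\varepsilon>0$, take $j$ with $f(b_j)<v+\varepsilon$. Then $f_n(b_j)-v_n\to f(b_j)-v<\varepsilon$, so $a_n=b_j$ is $\varepsilon$-optimal for all large $n$. For the finitely many other $n$, take any $\varepsilon$-optimal $a_n$. The resulting sequence lies in a finite set. $\blacksquare$

**2.6 Remark:** The devices used above are classical. Interiors of tail intersections occur in the usual proof of the extended continuous mapping theorem [2, Theorem 5.5]. Integration over levels is a usual proof of Fatou's lemma for convergence in distribution [6]. The passage between infima and $\varepsilon$-optimal points is standard, and the argument for (b) is that of [1]. The contribution here is the shorter proof obtained by combining them. I know [8] only through the account in [4], and I do not claim priority for the combination in Proposition 2.1.

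The main proof is complete. Proposition 2.1 also yields a sufficient condition on the integrand alone, with no tightness estimate. The condition is implied by that of [1, Proposition 2.8].

**2.7 Proposition:** *Assume A1, A2, (1.3) and (1.4). Suppose that for each $t<v$ and each compact $T\subset\Theta$ there is a compact $K\subset A$ such that*

$$g(a,\theta)>t\qquad\text{for all } a\notin K,\ \theta\in T. \tag{2.8}$$

*Then $v_n\to v$ a.s., whether or not $v$ is finite.*

**Proof:** Fix $\omega$ as before. By (2.4) it suffices to prove $v\le\ell=\liminf v_n$. Choose $a_n$ with $f_n(a_n)\le v_n+1/n$, and pass to a subsequence along which $v_n\to\ell$. If $\{a_n\}$ has a convergent subsequence, argue as for (2.5).

Otherwise $a_n$ eventually stays outside each compact set. Taking for $T$ a closed ball centred at $\theta$ then verifies (2.2) for $u_n=g(a_n,\cdot)$ and the constant function $u=v$. Hence $v\le\liminf f_n(a_n)\le\ell$. $\blacksquare$

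## 3. Importance Sampling for Bayesian Decision Problems

Let the loss $L$ satisfy A1 and A2, and let the prior or posterior $\Pi$ have density $\pi$. Draw $\theta_1,\theta_2,\dots$ independently from a density $h$ that is positive wherever $\pi$ is. Put $w=\pi/h$, with $w=0$ where $h=0$, and adopt the convention $0\cdot\infty=0$. The expected loss and its estimate are

$$f(a)=\int L(a,\theta)\,\Pi(d\theta),\qquad f_n(a)=\frac1n\sum_{i=1}^nL(a,\theta_i)\,w(\theta_i).$$

This is the setting of Section 1 with $g=L$, $P=\Pi$, and $P_n$ equal to the usual weighted empirical measure

$$\Pi_n=\frac1n\sum_{i=1}^n w(\theta_i)\,\delta_{\theta_i}.$$

Theorem 3.6 of [1] now follows, without its assumption that $w$ is bounded and lower semicontinuous.

**3.1 Theorem:** *In this setting, if (1.5) holds a.s., then $v_n\to v$ a.s. The converse holds when $v<\infty$.*

**Proof:** We check the hypotheses of Theorem 2.3. The strong law of large numbers holds for nonnegative variables with finite or infinite mean. So for each Borel function $u\ge0$,

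$$\int u\,d\Pi_n\to\int u\,w\,h\,d\theta=\int u\,d\Pi\quad\text{a.s.}$$

The choice $u=L(a,\cdot)$ gives (1.3). Next, a.s. $\Pi_n(W)\to\Pi(W)$ simultaneously for the countably many sets $W$ that are finite unions of open balls with rational centres and radii. Each open $V$ is an increasing union of such sets, so

$$\Pi(V)=\sup_{W\subset V}\,\lim_n\Pi_n(W)\le\liminf_n\Pi_n(V).$$

This is (1.4). $\blacksquare$

The next statement contains the sufficient conditions of [1, Theorems 3.11, 3.7 and 3.15], in that order. In the last case, their additional hypothesis (3.16) is not needed.

**3.2 Theorem:** *In the setting of this section, $v_n\to v$ a.s. in each of the following cases:*

(i) *$g=L$ satisfies the condition (2.8) of Proposition 2.7;*

(ii) *$w$ is lower semicontinuous and $g=Lw$ satisfies that condition;*

(iii) *$A=\mathbb R^q$ and the lower semicontinuous loss has the form $L(a,\theta)=\Phi(\|a-\theta\|)$, with $\Phi\ge0$ nondecreasing.*

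**Proof:** For (i), apply Proposition 2.7 to $L$, $\Pi$ and $\Pi_n$.

For (ii), apply it to $Lw$, the law with density $h$, and the unweighted empirical measures. A product of nonnegative lower semicontinuous functions is lower semicontinuous, and (1.3) and (1.4) follow from the strong law as above.

For (iii), let $t<v$. Since $v\le\sup\Phi$, there is $R$ with $\Phi(R)>t$. Given a compact $T$, the compact set $K=\{a:\operatorname{dist}(a,T)\le R\}$ satisfies (2.8), so (i) applies. $\blacksquare$

**3.3 Remark:** The hypothesis $v<\infty$ in the necessity statements is not written in [1], but it is used there in (2.20). Without it those statements are false.

Take $A=\Theta=\mathbb R$ and $L(a,\theta)=(a-\theta)^2$, and let $\pi=h$ be the standard Cauchy density, so that $w=1$. Then $v=\infty$, and $v_n\to v$ a.s. by Theorem 3.2(iii). If $m_n$ is the sample mean, then $f_n(a)-v_n=(a-m_n)^2$, so (1.5) would force $\{m_n\}$ to be bounded. But $\sum_n\Pr(|\theta_n|>Mn)=\infty$ for every $M>0$. By the second Borel–Cantelli lemma, the sequence

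$$\theta_n/n=m_n-(1-1/n)\,m_{n-1}$$

is a.s. unbounded. Hence $\{m_n\}$ is a.s. unbounded, and (1.5) fails a.s.
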